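# A short proof of the duality between tensor and polynomial hierarchies in copositive programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong constructed two hierarchies of symmetric tensor approximations of the completely positive cone. He proved that, level by level, they are dual to the polyhedral hierarchy of de Klerk and Pasechnik and to the semidefinite hierarchy of Peña, Vera and Zuluaga. We give one short proof of both results, in every dimension and at every level. It rests on an inequality on the box $[1,2]^n$ and a single separation of two convex sets. The proof remains valid when the positive semidefinite cone is replaced by any closed convex cone of copositive matrices.

**Keywords:** Copositive cone, Completely positive cone, Symmetric tensor, Duality

**Mathematics Subject Classification:** 90C22, 90C25, 52A20

## 1 Introduction

A real symmetric $n\times n$ matrix is *completely positive* when it is a sum of matrices $xx^T$ with $x\in\mathbb R^n_+$. It is *copositive* when its quadratic form is nonnegative on $\mathbb R^n_+$. These two classes form mutually dual closed convex cones, written $\mathcal C_n$ and $\mathcal C_n^*$.

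Many hard problems, including the stability number of a graph, are linear programs over these cones [dKP02, Bur09]. This has motivated tractable approximations. Building on work of Parrilo [Par00], de Klerk and Pasechnik [dKP02] approximated $\mathcal C_n^*$ from inside by polyhedral cones $\mathcal C_n^r$. Peña, Vera and Zuluaga [PVZ07] did so by semidefinite representable cones $\mathcal Q_n^r$.

Dong [Don13] approximated $\mathcal C_n$ from outside by cones $\mathcal T_n^r$ and $\mathcal{TD}_n^r$ built from symmetric tensors. His main results [Don13, Theorems 3 and 4] state that, for all $n\ge1$ and $r\ge0$,

$$(\mathcal C_n^r)^*=\mathcal T_n^r,\qquad (\mathcal T_n^r)^*=\mathcal C_n^r,\qquad (\mathcal Q_n^r)^*=\mathcal{TD}_n^r,\qquad (\mathcal{TD}_n^r)^*=\mathcal Q_n^r. \tag{1}$$

The difficulty lies in the semidefinite pair. Linear images of closed cones need not be closed, and (1) asserts that no closure has to be taken on either side.

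We give a short proof of (1). Section 2 fixes notation. Section 3 recalls the inner approximations and shows that they are closed. Sections 4 and 5 describe the outer approximations through linear functionals on polynomials. Section 6 proves the duality, and Section 7 compares the argument with earlier work.

The idea is that a symmetric tensor is a linear functional on forms, so a separating hyperplane in the space of forms is already the tensor we need. Separating from a ball gives one duality relation, and separating from a half-space gives the other.

## 2 Notation

Fix integers $n\ge1$ and $r\ge0$. Let $[n]=\{1,\dots,n\}$, and let $e$ be the all-ones vector. The space $\mathcal S_n$ of real symmetric matrices has the inner product $\langle A,B\rangle=\sum_{i,j}A_{ij}B_{ij}$. The dual of a cone $K\subseteq \mathcal S_n$ is

$$K^*=\{Y\in\mathcal S_n : \langle Y,A\rangle\ge0\ \text{ for all } A\in K\}.$$

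All cones contain $0$. We write $\mathcal N_n$ and $\mathcal S_n^+$ for the self-dual cones of entrywise nonnegative and of positive semidefinite matrices in $\mathcal S_n$.

Let $H$ be the space of real forms of degree $r+2$ in $z=(z_1,\dots,z_n)^T$. For $\beta\in[n]^k$ put $z_\beta=z_{\beta_1}\cdots z_{\beta_k}$, the empty product being $1$.

Apart from compactness of closed bounded sets, the duality proof uses only the basic separation theorem [Roc70, Theorem 11.3].

**Separation theorem.** *If $E$ and $F$ are disjoint nonempty convex subsets of a finite-dimensional real vector space, then some nonzero linear functional $L$ satisfies $L(g)\ge L(h)$ for all $g\in E$ and $h\in F$.*

Neither set has to be closed. If $E$ is a cone, then $L\ge0$ on $E$, since $L$ is bounded below there, and $L\le L(0)=0$ on $F$.

## 3 Inner approximations of the copositive cone

From now on, $\mathcal P\subseteq\mathcal S_n$ is a closed convex cone of copositive matrices. The two cases needed for (1) are $\mathcal P=\{0\}$ and $\mathcal P=\mathcal S_n^+$.

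For $M\in\mathcal S_n$ define

$$f_M:=(e^Tz)^r\,z^TMz=\sum_{\beta\in[n]^r}z_\beta\,z^TMz\ \in H,$$

and set

$$\mathcal E:=\Big\{\sum_{\beta\in[n]^r}z_\beta\,z^T(P_\beta+N_\beta)z\ :\ P_\beta\in\mathcal P,\ N_\beta\in\mathcal N_n\Big\},\qquad \mathcal Q:=\{M\in\mathcal S_n: f_M\in\mathcal E\}.$$

Both sets are convex cones.

- For $\mathcal P=\{0\}$, the cone $\mathcal E$ consists of the forms with nonnegative coefficients, and $\mathcal Q$ is the cone $\mathcal C_n^r$ of [dKP02]. The customary substitution $z_i=x_i^2$ does not change the coefficients.
- For $\mathcal P=\mathcal S_n^+$, the cone $\mathcal Q$ is the cone $\mathcal Q_n^r$ of [PVZ07]. The customary definition has one summand for each monomial of degree $r$. Merging the summands with equal $z_\beta$ shows that this gives the same cone.

**Lemma 1.** *The cone $\mathcal Q$ is closed.*

*Proof.* A quadratic form that vanishes on an open set is zero, so $\|A\|:=\max_{z\in[1,2]^n}|z^TAz|$ is a norm on $\mathcal S_n$. Suppose that

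$$f_M=\sum_{\beta\in[n]^r} z_\beta\,z^T(P_\beta+N_\beta)z,\qquad P_\beta\in\mathcal P,\ N_\beta\in\mathcal N_n. \tag{2}$$

On $[1,2]^n$ we have $z_\beta\ge1$, and all the forms $z^TP_\beta z$ and $z^TN_\beta z$ are nonnegative. Each of these forms therefore lies between $0$ and $f_M(z)$, which gives

$$\|P_\beta\|,\ \|N_\beta\|\ \le\ (2n)^r\|M\|.$$

Hence, along a convergent sequence in $\mathcal Q$, the matrices $P_\beta,N_\beta$ stay bounded. Pass to a subsequence on which they all converge. Since $\mathcal P$ and $\mathcal N_n$ are closed, (2) holds in the limit. □

## 4 Tensors and linear functionals

A *symmetric tensor* of order $r+2$ is a real array $Z=(Z[\alpha])_{\alpha\in[n]^{r+2}}$ whose entry $Z[\alpha]$ is unchanged when the coordinates of $\alpha$ are permuted. Following [Don13], its *slices* and its *collapse* are the symmetric matrices

$$Z^\beta:=\big(Z[\beta,i,j]\big)_{i,j\in[n]}\quad(\beta\in[n]^r),\qquad \mathbf{Collapse}(Z):=\sum_{\beta\in[n]^r}Z^\beta .$$

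The monomials of degree $r+2$ form a basis of $H$, and $z_\alpha=z_{\alpha'}$ exactly when $\alpha'$ is a rearrangement of $\alpha$. So the rule $L_Z(z_\alpha):=Z[\alpha]$ identifies the symmetric tensors with the linear functionals on $H$. By linearity,

$$L_Z\big(z_\beta\,z^TAz\big)=\langle Z^\beta,A\rangle\qquad(A\in\mathcal S_n). \tag{3}$$

Summing over $\beta$ gives

$$L_Z(f_M)=\langle \mathbf{Collapse}(Z),M\rangle\qquad(M\in\mathcal S_n). \tag{4}$$

## 5 Outer approximations of the completely positive cone

Define the convex cone

$$\mathcal T:=\big\{\mathbf{Collapse}(Z)\ :\ Z\text{ symmetric of order } r+2,\ \ Z^\beta\in\mathcal P^*\cap\mathcal N_n\text{ for all }\beta\big\}.$$

For $\mathcal P=\{0\}$ the slices must be nonnegative, and $\mathcal T$ is Dong's cone $\mathcal T_n^r$. For $\mathcal P=\mathcal S_n^+$ they must be nonnegative and positive semidefinite, and $\mathcal T$ is his cone $\mathcal{TD}_n^r$.

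The cone $\mathcal E$ is generated by the forms $z_\beta\,z^TAz$ with $A\in\mathcal P\cup\mathcal N_n$. Hence (3) shows that

$$L_Z\ge0\text{ on }\mathcal E\quad\Longleftrightarrow\quad Z^\beta\in\mathcal P^*\cap\mathcal N_n\ \text{ for all }\beta. \tag{5}$$

## 6 Duality of the hierarchies

Both duality relations come from the next lemma.

**Lemma 2.** *Let $U\subseteq\mathcal S_n$ be nonempty, open, convex and disjoint from $\mathcal Q$. Then some $X\in\mathcal T$ satisfies $\langle X,M\rangle<0$ for all $M\in U$.*

*Proof.* The convex set $\{f_M:M\in U\}$ is disjoint from the convex cone $\mathcal E$. The separation theorem gives a symmetric tensor $Z\ne0$ with $L_Z\ge0$ on $\mathcal E$ and $L_Z(f_M)\le0$ for all $M\in U$.

Put $X=\mathbf{Collapse}(Z)$. By (5), $X\in\mathcal T$, and the slices of $Z$ are entrywise nonnegative. They are not all zero, so their sum $X$ is nonzero. By (4), $\langle X,\cdot\rangle\le0$ on $U$. The inequality is strict because a nonzero linear functional has no maximum on an open set. □

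**Theorem 1.** *For all $n\ge1$ and $r\ge0$, and every closed convex cone $\mathcal P$ of copositive matrices,*

$$\mathcal T^*=\mathcal Q\qquad\text{and}\qquad\mathcal Q^*=\mathcal T.$$

*In particular $\mathcal T$ is closed, and the choices $\mathcal P=\{0\}$ and $\mathcal P=\mathcal S_n^+$ give the four identities (1).*

*Proof.* By (4) and (5), $\langle X,M\rangle\ge0$ whenever $X\in\mathcal T$ and $M\in\mathcal Q$. Thus $\mathcal Q\subseteq\mathcal T^*$ and $\mathcal T\subseteq\mathcal Q^*$.

Let $M\in\mathcal S_n\setminus\mathcal Q$. By Lemma 1, some open ball around $M$ misses $\mathcal Q$. Lemma 2 gives $X\in\mathcal T$ with $\langle X,M\rangle<0$, so $M\notin\mathcal T^*$. Hence $\mathcal T^*=\mathcal Q$.

Let $0\ne Y\in\mathcal Q^*$. The open half-space $\{M:\langle Y,M\rangle<0\}$ misses $\mathcal Q$, so Lemma 2 gives $X\in\mathcal T$ with $\langle X,\cdot\rangle<0$ on it. Nested open half-spaces bounded by hyperplanes through the origin coincide, so $Y$ is a positive multiple of $X$. Hence $Y\in\mathcal T$, and $\mathcal Q^*=\mathcal T$. □

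Dong combines the duality with Pólya's theorem to show that his hierarchies are exact in the limit [Don13, Corollary 1]. For completeness we include a direct proof, which needs neither.

**Proposition 1.** *If $Y\in\mathcal S_n\setminus\mathcal C_n$, then for all large $r$ the matrix $Y$ lies in neither $\mathcal T_n^r$ nor $\mathcal{TD}_n^r$.*

*Proof.* Since $\mathcal{TD}_n^r\subseteq\mathcal T_n^r$, it suffices to treat $\mathcal T_n^r$. Suppose $Y=\mathbf{Collapse}(Z)$, where $Z\ge0$ is symmetric of order $d=r+2$. For $\alpha\in[n]^d$ let $v_\alpha=e_{\alpha_1}+\dots+e_{\alpha_d}$, where $e_1,\dots,e_n$ are the unit vectors.

By symmetry, $\sum_\alpha Z[\alpha]\,e_{\alpha_k}e_{\alpha_l}^T$ equals $Y$ when $k\ne l$, and equals the diagonal matrix $\mathbf{Diag}(Ye)$ when $k=l$. Summing over $k$ and $l$ gives

$$Y+\frac1{r+1}\,\mathbf{Diag}(Ye)=\frac1{d(d-1)}\sum_{\alpha} Z[\alpha]\,v_\alpha v_\alpha^T\ \in\ \mathcal C_n.$$

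As $\mathcal C_n$ is closed and $Y\notin\mathcal C_n$, this is possible for only finitely many $r$. □

## 7 Relation with earlier work

**The original proof.** Dong treats the two pairs in (1) separately. For the polyhedral pair he computes the generators of $\mathcal T_n^r$ and matches them with the inequalities for $\mathcal C_n^r$ found by Bomze and de Klerk [BK02]. For the semidefinite pair he takes four steps:

1. He proves that $\mathcal Q_n^r$ is closed, using the closedness of $\mathcal S_n^++\mathcal N_n$ and a criterion for sums of cones [Roc70, Corollary 9.1.3].
2. He rewrites $\mathcal Q_n^r$ in terms of nonsymmetric tensors and their symmetrizations, by comparing coefficients.
3. He dualizes an intersection of tensor cones, applies a conic theorem of the alternative under strict feasibility, and removes a closure by continuity.
4. He passes from separation to duality through a further lemma and biduality.

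Here the first step is replaced by the inequality in Lemma 1, and the second disappears. The last two are replaced by Lemma 2, whose only extra input is that nonnegative matrices cannot sum to zero unless they all vanish. The polyhedral pair needs no separate argument.

Dong also reports that [PVZ07] attributes the closedness of $\mathcal Q_n^r$ to a limiting argument without giving it, and that this argument appeared not to be trivial. Lemma 1 supplies such an argument.

**Sources of the ideas.** The individual devices are classical; our contribution is the short route through them.

- Reading an array as a functional on polynomials is the standard moment method. Gvozdenović and Laurent [GL07] used it to describe the duals of Parrilo's cones, and [Don13, Section 7] relates their description to tensors.
- Bounding nonnegative summands by their sum is the usual way to show that sums of squares of bounded degree form a closed cone; see [Lau09]. Dong also evaluates at positive vectors, in order to verify the criterion in his first step.
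- The half-space argument follows the usual proof of Krein's extension theorem for positive functionals [KR48].
- The identity in Proposition 1 is a primal form of a calculation in [BK02]. It is also the comparison of sampling with and without replacement behind the finite de Finetti theorem [DF80].

**Later work.** Kuryatnikova and Vera [KV18] used Dong's tensor language to extend both inner hierarchies to kernels. Gulati, Nechita and Pellegrini [GNP26] describe the duals of the nonnegative-coefficient and sum-of-squares hierarchies for tensors of any order, which includes the polyhedral half of (1). Bekker [Bek26] studies the polyhedral cones over finite measure spaces. For the semidefinite half of (1), we know of no earlier proof other than Dong's.

## 8 Conclusion

Both of Dong's duality theorems follow from one bound on a box and one separation in the space of forms. The argument uses only that $\mathcal P$ is a closed convex cone of copositive matrices. It therefore also gives the exact duals of intermediate hierarchies, such as the one in which $\mathcal P$ is the cone of positive semidefinite matrices of factor width at most two.
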